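# The trade-off between holes and inequalities in embedding formulations of disjunctive constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedding formulation of a disjunctive constraint gives each of its $d$ alternatives one integer code and uses no auxiliary continuous variables. Huchette and Vielma showed that $O(d)$ general inequalities suffice for every combinatorial disjunctive constraint if the convex hull of the codes may contain *holes*, that is, integer points that are not codes. Their encoding has $\Theta(d^3)$ holes. We study the worst-case size of the best embedding formulation when fewer holes are allowed. With $o(d^3)$ holes it is $\Omega(d^2)$. With $d^{1+\varepsilon}$ holes, for fixed $0<\varepsilon<2$, it is $d^{2/\varepsilon+O(1)}$. With $d$ holes it is $d^{\Theta(\log d/\log\log d)}$. With no holes, as in traditional mixed-integer programming, it is $d^{\Theta(\log d)}$. All lower bounds hold for one explicit constraint with $\binom d2$ components. They rest on a geometric result: the differences of $d$ points that affinely span $\mathbb R^r$ span at least $c_rd^{r-1}$ hyperplanes, and at least $d^{(1-o(1))(r-1)}$ when $r\le d^{o(1)}$.

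## 1 Introduction

Take a constraint that requires a point to lie in one of $d$ polytopes. The embedding approach of Vielma [18] attaches an integer code to each polytope and takes the convex hull in the product space. When the codes are in convex position, this gives an ideal formulation with no auxiliary continuous variables. If the hull of the codes contains no other integer point, it is a traditional mixed-integer programming (MIP) formulation.

Huchette and Vielma [9], building on Bonami et al. [5], allow other integer points in the hull and exclude these holes by branching. With the codes $(i,i^2)$, they formulate every combinatorial disjunctive constraint using two control variables and at most $4d-6$ general inequalities. Their encoding has $\Theta(d^3)$ holes, none of which ordinary variable branching can exclude. We ask how many of these holes are needed.

The known bounds do not answer this question. The logarithmic lower bound for the SOS2 constraint [18] is attained without holes. The description of the relaxation in [9, 10] bounds its size for a given encoding, but does not say how small the best encoding can make it. Huchette and Vielma observe that typical binary encodings lead to very many facets. This leaves open the possibility that a well-chosen hole-free encoding, with any number of general integer variables, is always as good as theirs. We show that it can be superpolynomially worse.

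Our contributions are the following.

- **A lower bound on the number of hyperplanes spanned by differences.** For $d$ points of affine dimension $r$, we show that the correct exponent of $d$ is $r-1$. This holds exactly for fixed $r$ and asymptotically for $r\le d^{o(1)}$. The case $r=2$ is the slope problem solved by Ungar [17]. Higher-dimensional work on that problem, such as [1], counts directions of lines. The theorems of Beck [4] and Lund [14] count affine flats in fixed dimension, whereas hole-free encodings have dimension at least $\log_2 d$.

- **Bounds on holes in growing dimension.** Averkov et al. [3], building on Andrews [2], determined how many vertices a lattice polytope with $k$ holes can have in fixed dimension $r$. Their constant $(3r)^{5r}$ is too large for our purposes. We reduce it to $O(r^6)$ at a small cost in the exponent, and complement this with a construction.

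- **The trade-off between holes and inequalities.** For embedding formulations of combinatorial disjunctive constraints, we obtain the following worst-case sizes.

| Holes allowed | General inequalities |
|---|---|
| $d^3$ | $\Theta(d)$, with the upper bound from [9] |
| $o(d^3)$ | $\Omega(d^2)$ |
| $d^{1+\varepsilon}$, fixed $0<\varepsilon<2$ | $d^{2/\varepsilon+O(1)}$ |
| $d$ | $d^{\Theta(\log d/\log\log d)}$ |
| $0$ | $d^{\Theta(\log d)}$ |

The lower bounds assume one code per alternative and no auxiliary continuous variables, as in the embedding formulations of [9]. They do not cover extended formulations, which can have polynomial size without holes, or formulations with additional codes, which independent branching may produce [11, 15].

## 2 Preliminaries

Throughout, $d\ge3$, logarithms are to base 2, and $[n]=\{1,\dots,n\}$. The dimension of a finite set is that of its affine hull.

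### 2.1 Embedding formulations and their holes

A *combinatorial disjunctive constraint* is given by distinct nonempty sets $\mathcal T=(T^i)_{i=1}^d$ whose union is $[n]$. It requires that a point $\lambda$ of the unit simplex $\Delta^n\subset\mathbb R^n$ have its support in some $T^i$.

An *encoding* is a list $H=(h^i)_{i=1}^d$ of distinct integer vectors in convex position. The *embedding formulation* imposes $z\in H$ and $(\lambda,z)\in Q(\mathcal T,H)$, where
$$Q(\mathcal T,H)=\operatorname{Conv}\{(\mathbf e^v,h^i): i\in[d],\ v\in T^i\}.$$

**Definition 1.**

- A *hole* of $H$ is an integer point of $\operatorname{Conv}(H)\setminus H$.
- An inequality is a *variable bound* if it involves one variable, and *general* otherwise.
- The *size* of the formulation is the least number of general inequalities in a linear description of $Q(\mathcal T,H)$. Equations and variable bounds are not counted.
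- $F(d,k)$ is the least number $m$ such that every combinatorial disjunctive constraint with $d$ alternatives has an embedding formulation with at most $k$ holes and size at most $m$.

The number of control variables $z$ is unrestricted in this definition.

### 2.2 Hyperplanes spanned by differences

**Definition 2.** Let $A$ be a finite set of dimension at least one. A nonzero linear functional on $\operatorname{span}(A-A)$ is *rigid* for $A$ if its kernel is spanned by differences of points of $A$. We write $f(A)$ for the number of rigid functionals up to scaling.

The zonotope generated by $A-A$ is the sweep polytope of $A$ (see [16]), and it has $2f(A)$ facets. If $A$ has dimension at most $r$, then
$$f(A)\le|A-A|^{r-1}.\tag{1}$$

The *pair constraint* has one component for each two-element subset of $[d]$, and $T^i$ consists of the subsets that contain $i$. Up to a factor of two, it is the hardest constraint for every encoding.

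**Proposition 1.** *Every embedding formulation with encoding $H$ has size at most $2f(H)$. For the pair constraint, the size is at least $f(H)$.*

*Proof.* Suppose first that the sets $T^i$ intersect pairwise. By [9, Theorem 1], $Q(\mathcal T,H)$ is described by $\lambda\in\Delta^n$, $z\in\operatorname{aff}(H)$, and two inequalities for each hyperplane spanned by $H-H$. The general case follows as in [9], by adding one new component to every set and fixing it to zero.

For the pair constraint, fix $\lambda$ at the barycenter of the simplex. The resulting slice of $Q(\mathcal T,H)$ is the zonotope
$$Z=\binom d2^{-1}\sum_{i<j}[h^i,h^j].$$
It has $f(H)$ pairs of opposite facets. In any description of $Q(\mathcal T,H)$, distinct facets of $Z$ are induced by distinct inequalities. Bounds on $\lambda$ induce none.

Suppose that a bound $a(z)\le\beta$, with $a(z)=\pm z_l$, induces a facet. Then $a(h^i)\le\beta$ for all $i$, while the average of $\max\{a(h^i),a(h^j)\}$ over all pairs equals $\beta$. Hence $a$ attains its maximum on at least $d-1$ codes. As $d\ge3$ and $a$ is nonconstant on $H$, it cannot also attain its minimum on $d-1$ codes. So at least one facet in each opposite pair needs a general inequality. ∎

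If $H$ has dimension $r$, the integer points of $\operatorname{aff}(H)$ form an affine copy of $\mathbb Z^r$. We may therefore assume $H\subset\mathbb Z^r$ when estimating $f(H)$ or counting holes.

### 2.3 Summary of main results

Our main technical result needs neither integrality nor convex position.

**Theorem 1.** *Let $H$ be a set of $d$ real points of dimension $r\ge2$.*

*(a) $f(H)\ge c_rd^{r-1}$, where $c_r>0$ depends only on $r$.*

*(b) For each $\varepsilon>0$ there are $\kappa>0$ and $d_0$ such that $f(H)\ge d^{(1-\varepsilon)(r-1)}$ whenever $d\ge d_0$ and $r\le d^\kappa$.*

*(c) $f(H)\ge2^{r-1}$.*

The proof is in Section 5.1. We will mostly use the following form.

**Corollary 1.** *Let $2\le t\le\log d$. Uniformly over all $d$-point sets $H$ of dimension at least $t$, we have $f(H)\ge d^{(1-o(1))(t-1)}$. If $t$ is a fixed integer, then $f(H)=\Omega(d^{t-1})$.*

*Proof.* For the first claim, use (b) when $r\le d^\kappa$ and (c) otherwise. For the second, use (a) when $r<2t$, and otherwise the first claim with $2t$ in place of $t$. ∎

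The consequences for embedding formulations are as follows.

1. **[Proposition 5]** For encodings of fixed dimension $r\ge2$, the worst-case size is $\Theta(d^{r-1})$. Only dimension two allows linear size.
2. **[Proposition 6]** Subquadratic size requires $\Omega(d^3)$ holes. More generally, size $o(d^r)$ requires $\Omega(d^{(r+1)/(r-1)})$ holes for fixed $r\ge2$.
3. **[Proposition 7]** If $(\log d)^{\omega(1)}\le K\le d^{o(1)}$, then $F(d,Kd)=d^{(2+o(1))\log d/\log K}$. Also, $F(d,d)=d^{\Theta(\log d/\log\log d)}$.
4. **[Proposition 8]** $d^{(1-o(1))\log d}\le F(d,0)\le d^{(\log3+o(1))\log d}$.

## 3 Holes and the dimension of an encoding

### 3.1 Few holes force high dimension

**Proposition 2.** *Let $H\subset\mathbb Z^r$ be a nonempty finite set in convex position with $k$ holes, and put $L=|H|+k$.*

*(a) $|H|\le(k+1)2^r$.*

*(b) $|H|\le(3r)^{5r}L^{(r-1)/(r+1)}$.*

*(c) For each integer $u\ge2$ there is a constant $C_u$, independent of $r$, such that*
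$$|H|\le C_u\,r^6\,L^{1-\frac{2u}{(u+1)(r+u)}}.$$

Parts (a) and (b) are known. For (a), if $m$ codes agree modulo 2, then the midpoints between one of them and the others are $m-1$ distinct holes. Part (b) follows from (a) when $k=0$. For $k\ge1$ it is [3, Theorem 4 and inequality (7)], even with $k$ in place of $L$. We prove (c) in Section 5.2.

### 3.2 The paraboloid encoding

In fixed dimension, a standard construction (compare [3]) matches Proposition 2(b) and has few differences.

**Proposition 3.** *For fixed $r\ge2$, there is an encoding $H\subset\mathbb Z^r$ with $d$ codes, $O(d^{(r+1)/(r-1)})$ holes, and $f(H)=O(d^{r+1})$.*

*Proof.* Let $N=\lceil d^{1/(r-1)}\rceil$, and take any $d$ of the points $(x,\|x\|^2)$ with $x\in[N]^{r-1}$. They are in convex position. Both $H$ and $H-H$ lie in boxes with $O(N^{r+1})$ integer points. Now apply (1). ∎

### 3.3 A spherical shell encoding

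To reach a linear number of holes, we take points of a dense lattice in a thin spherical shell. Elkin [7] used thin shells in $\mathbb Z^r$ to find large sets in convex position.

**Proposition 4.** *Let $K\ge1$, $r\ge8$ and $R=\sqrt{Kr/8}$. If $R^r\ge2Kd$, there is an encoding $H\subset\mathbb Z^r$ with $d$ codes, at most $Kd$ holes, and $|H-H|\le(5R)^r$.*

*Proof.* By the Minkowski–Hlawka theorem [8], some lattice $\Lambda\subset\mathbb R^r$ has minimum distance at least 1 and determinant at most the volume of the unit ball. It suffices to construct $H$ in a translate of $\Lambda$.

In a given translate, let $U$ be the set of points with $R^2-1<\|x\|^2\le R^2$, and let $I$ be the set with $\|x\|^2\le R^2-1$. For $x\in U$ and any other $y\in U\cup I$,
$$2x\cdot y=\|x\|^2+\|y\|^2-\|x-y\|^2\le\|x\|^2+R^2-1<2\|x\|^2.$$
Thus $x$ is a vertex of $\operatorname{Conv}(U\cup I)$. Every subset of $U$ is therefore in convex position and has all its holes in $I$.

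Choose the translate uniformly at random. The expected number of its points in a region is the volume of the region divided by $\det\Lambda$. Since $(1-R^{-2})^{r/2}\le e^{-4/K}$,
$$\mathbb E\Big[|U|-\tfrac2K|I|\Big]\ge R^r\Big(1-\big(1+\tfrac2K\big)e^{-4/K}\Big)\ge R^r\big(1-e^{-2/K}\big)\ge\frac{R^r}{2K}\ge d.$$
Fix a translate with $|U|\ge d+2|I|/K$. Order $U$ by a generic linear functional, and form $\lfloor|U|/d\rfloor\ge|U|/(2d)$ consecutive blocks of $d$ points. Their convex hulls are disjoint, so some block $H$ has at most $2d|I|/|U|\le Kd$ holes.

The vectors of $H-H$ lie in $\Lambda$ and have length at most $2R$. Packing balls of radius $1/2$ around them gives $|H-H|\le(4R+1)^r\le(5R)^r$. ∎

## 4 The size of embedding formulations

All lower bounds in this section are proved for the pair constraint, through Proposition 1.

### 4.1 Encodings of fixed dimension

**Proposition 5.** *Let $2\le r<d$. Every $r$-dimensional encoding gives the pair constraint size at least $c_rd^{r-1}$. Some $r$-dimensional encoding gives every combinatorial disjunctive constraint with $d$ alternatives size at most $4d^{r-1}$.*

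*Proof.* The lower bound follows from Theorem 1(a). For the upper bound, take
$$M=\{(i,i^2,0,\dots,0):i\in[d-r+2]\},\qquad H=M\cup\{\mathbf e^3,\dots,\mathbf e^r\}.$$
Let $a$ be rigid for $H$, and consider its level sets on $H$.

Suppose that a level set $\{\mathbf e^l:l\in J\}$ avoids $M$. Then $\sum_{l\in J}z_l$ is constant on every level set of $a$, so it is proportional to $a$. This accounts for at most $2^{r-2}$ functionals.

Otherwise every level set meets $M$, so $a$ is nonconstant on $M$. It is not injective on $M$, as the differences in its kernel would then span a space of dimension at most $r-2$. The chords of $M$ have at most $2d-3$ directions, so there are at most $2d-3$ choices for the restriction of $a$, up to scaling. Each value $a(\mathbf e^l)$ then has at most $d$ choices.

Hence $f(H)\le(2d-3)d^{r-2}+2^{r-2}\le2d^{r-1}$. ∎

This example also shows that the exponent $r-1$ in Theorem 1(a) and (b) cannot be increased.

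### 4.2 Polynomially many holes

**Proposition 6.** *For each fixed integer $r\ge2$ there are $a_r,b_r>0$ such that*
$$F\big(d,\,a_rd^{(r+1)/(r-1)}\big)=\Omega(d^r),\qquad F\big(d,\,b_rd^{(r+1)/(r-1)}\big)=O(d^{r+1}).$$
*Consequently, for fixed $0<\varepsilon<2$,*
$$\Omega\big(d^{\lceil2/\varepsilon\rceil}\big)\le F(d,d^{1+\varepsilon})\le O\big(d^{\lfloor2/\varepsilon\rfloor+3}\big).$$

*Proof.* If $a_r$ is small and $d$ is large, Proposition 2(b) forces the dimension of the encoding to be at least $r+1$. Corollary 1 then gives the lower bound. The upper bound follows from Proposition 3. For the last claim, take $r=\lceil2/\varepsilon\rceil$ and $r=\lfloor2/\varepsilon\rfloor+2$, respectively. ∎

The codes $(i,i^2)$ lie in a box with $d^3$ integer points, so [9] and Corollary 1 give $F(d,d^3)=\Theta(d)$. In contrast, $F(d,a_2d^3)=\Omega(d^2)$. Thus the formulation of Huchette and Vielma has optimal worst-case size up to a constant factor. Reducing its number of holes by a sufficiently large constant factor makes that size at least quadratic.

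### 4.3 A nearly linear number of holes

**Proposition 7.** *If $1\le K\le d^{o(1)}$, then*
$$(2-o(1))\frac{\log d}{\log(K\log^6d)}\le\frac{\log F(d,Kd)}{\log d}\le(2+o(1))\frac{\log d}{\log(K\log d)}.$$

*Proof.* Take an encoding of dimension $r$ with at most $Kd$ holes. By Corollary 1, it suffices to show that $r$ is at least the left-hand side, which tends to infinity. This is clear if $r>\log d$. Otherwise, Proposition 2(c) and $d\le L\le2Kd$ give
$$d^{\frac{2u}{(u+1)(r+u)}}\le2C_uK\log^6d.$$
For every fixed $u$, it follows that
$$r\ge\Big(\frac{2u}{u+1}-o(1)\Big)\frac{\log d}{\log(K\log^6d)}.$$
Since $u$ is arbitrary, the lower bound follows.

For the upper bound, fix $\gamma>0$ and let $r=\lceil(2+\gamma)\log d/\log(K\log d)\rceil$. Then $r\to\infty$, $r=o(\log d)$, and
$$\log(Kr/8)=\log(K\log d)-\log\log(K\log d)+O(1).$$
In Proposition 4 we therefore have $R^r=d^{1+\gamma/2+o(1)}\ge2Kd$ and $5^r=d^{o(1)}$. By (1), the resulting encoding satisfies $f(H)\le d^{(1+\gamma/2+o(1))r}$. Let $\gamma$ tend to zero. ∎

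The two sides always agree up to a constant factor. They agree asymptotically when $\log K/\log\log d\to\infty$.

### 4.4 Traditional MIP formulations

**Proposition 8.** *We have*
$$d^{(1-o(1))\log d}\le F(d,0)\le d^{(\log3+o(1))\log d}.$$
*Moreover, $F(d,d^{1-\gamma})\ge d^{(\gamma-o(1))\log d}$ for each fixed $0<\gamma\le1$.*

*Proof.* By Proposition 2(a), an encoding with at most $d^{1-\gamma}$ holes has dimension at least $\gamma\log d-1$. Corollary 1 gives both lower bounds. For the upper bound, take any $d$ points of $\{0,1\}^r$ with $r=\lceil\log d\rceil$. There are no holes, and (1) gives $f(H)\le3^{r(r-1)}$. ∎

We leave two gaps open. The constant in the exponent of $F(d,0)$ lies between $1$ and $\log3\approx1.585$. For fixed $\varepsilon$, the exponents in Proposition 6 differ by two, or by three when $2/\varepsilon$ is an integer.

## 5 Omitted proofs

### 5.1 Proof of Theorem 1

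A *flat* of a finite set $A$ is a nonempty subset $\Phi$ with $\Phi=A\cap\operatorname{aff}(\Phi)$. It is *proper* if $\Phi\ne A$. A functional on $\operatorname{span}(A-A)$ is defined on $A$ up to an additive constant, so its level sets and its number of values on $A$ are well defined.

We first show that $f(H)$ is large if some large subset of $H$ has many flats for its dimension. We then find such a subset.

#### From flats to rigid functionals

In Lemmas 1–5, $A\subseteq H$ has $n$ points and dimension $t\ge1$.

**Lemma 1.** *If $A$ has $N$ pairwise nonproportional rigid functionals, each with at least $V$ values on $A$, then $f(H)\ge NV^{r-t}$.*

*Proof.* Choose $q_1,\dots,q_{r-t}\in H$ that, together with $A$, affinely span $\operatorname{aff}(H)$. Take one of the functionals $a$ and any points $p_1,\dots,p_{r-t}\in A$. There is a unique extension of $a$ that vanishes on every $q_i-p_i$. Its kernel contains $(t-1)+(r-t)$ independent differences, so it is rigid for $H$.

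Different choices of level sets for the points $p_i$ give different extensions. Two extensions of the same nonzero functional are proportional only if they are equal, and extensions of nonproportional functionals are nonproportional. ∎

Taking $A$ to consist of two points proves **part (c)**.

**Lemma 2.** *Some rigid functional for $A$ takes at least $n/t$ values.*

*Proof.* Order $A$ as $p_1,\dots,p_n$ so that a generic functional $a_0$ is strictly increasing. The cone
$$\{a:\ a(p_{i+1}-p_i)\ge0\text{ for all }i\in[n-1]\}$$
is pointed. Each extreme ray satisfies $t-1$ independent constraints with equality, and so is rigid. By Carathéodory's theorem, $a_0$ is a sum of at most $t$ vectors on extreme rays. One of them is positive on at least $(n-1)/t$ consecutive differences. It takes at least $1+(n-1)/t\ge n/t$ values. ∎

**Lemma 3.** *Every proper flat $\Phi$ of $A$ is a level set of a rigid functional for $A$.*

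*Proof.* Translate so that $0\in\Phi$, and identify $\operatorname{span}(A)$ with $\mathbb R^t$. Consider the linear subspaces $W$ that are spanned by differences and satisfy $A\cap W=\Phi$. One of them is $\operatorname{span}(\Phi)$. Take a maximal one. It is proper, and it suffices to show that it has codimension one.

Suppose not, and let $\bar A$ be the image of $A$ in $\mathbb R^t/W$. Choose a plane spanned by two linearly independent points of $\bar A$. In this plane, $s\ge2$ lines through the origin contain nonzero points of $\bar A$. List their directions $u_1,\dots,u_s$ counterclockwise within a half-turn, and put $u_{s+1}=-u_1$.

Choose $p_i\in A$ with nonzero image $\alpha_iu_i$, taking $p_{s+1}=p_1$. Then $\alpha_{s+1}=-\alpha_1$, so $\alpha_i\alpha_{i+1}<0$ for some $i$. Up to sign, the image of $p_i-p_{i+1}$ is a combination of $u_i$ and $u_{i+1}$ with positive coefficients. It spans a line strictly between two consecutive lines, and this line contains no nonzero point of $\bar A$. Adding $p_i-p_{i+1}$ to $W$ contradicts maximality. ∎

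Lemma 1 needs functionals with many values. We next show that the others account for few flats. Given $0<\beta\le1/2$, call a nonzero functional *poor* if it takes at most $\beta^3n$ values on $A$.

**Lemma 4.** *At most $(2\beta n)^t$ flats of $A$ are level sets of poor functionals.*

*Proof.* For a subspace $W\subseteq\mathbb R^t$, let $\nu(W)$ be the number of points in the image of $A$ in $\mathbb R^t/W$. For each flat $\Phi$ to be counted, fix a poor functional $a$ that has $\Phi$ as a level set, and run the following random process.

Start with $W=\{0\}$. While $\nu(W)>\beta n$, choose uniformly an ordered pair $(p,q)\in A^2$ with $p-q\in\ker(a)\setminus W$, and add $p-q$ to $W$.

To count the available pairs, take one point of $A$ from each of the $\nu=\nu(W)$ cosets that meet $A$. These points lie in at most $\beta^3n$ level sets. By the Cauchy–Schwarz inequality, the number of available pairs is at least
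$$\frac{\nu^2}{\beta^3n}-\nu>\beta n(\beta^{-2}-1)\ge\frac n{2\beta}.$$
Since $W\subseteq\ker(a)$, the process stops after some number $w\le t-1$ of steps. Any particular sequence of $w$ pairs is the outcome with probability at most $(2\beta/n)^w$.

Now fix a sequence of $w$ pairs, whose differences span $W$. If it is a possible outcome for $\Phi$, then $\nu(W)\le\beta n$, and $\Phi$ is the preimage of a proper flat of the image of $A$ in $\mathbb R^t/W$. Such a flat is spanned by $t-w$ image points, with repetition allowed. So the sequence is a possible outcome for at most $(\beta n)^{t-w}$ flats.

For each $\Phi$, the probabilities of its outcomes sum to one. Summing over $\Phi$ bounds the number of flats by
$$\sum_{w=0}^{t-1}n^{2w}\Big(\frac{2\beta}n\Big)^w(\beta n)^{t-w}=(2^t-1)(\beta n)^t.\qquad∎$$

**Lemma 5.** *If $A$ has at least $(\theta n)^t$ proper flats, where $0<\theta\le1$, then*
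$$f(H)\ge\frac\theta2\Big(\frac{\theta^3n}{64}\Big)^{r-1}.$$

*Proof.* Take $\beta=\theta/4$. By Lemmas 3 and 4, at least $(\theta n)^t/2$ flats are level sets of rigid functionals that are not poor. A functional has at most $n$ level sets. Hence there are at least $(\theta/2)(\theta n)^{t-1}$ pairwise nonproportional rigid functionals with more than $\theta^3n/64$ values. Apply Lemma 1. ∎

#### Fixed dimension

Beck's theorem [4] (see also [14]) gives constants $\beta_t,\gamma_t\in(0,1]$ for each $t\ge2$ with the following property. Any $n$ points in $\mathbb R^t$ either have at least $\beta_tn$ points on a hyperplane or span at least $\gamma_tn^t$ affine hyperplanes.

*Proof of part (a).* Since $f(H)\ge1$, we may assume that $d$ is large in terms of $r$. Start with $A=H$. While $A$ has dimension at least two and the first alternative holds in $\operatorname{aff}(A)$, replace $A$ by its intersection with that hyperplane.

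The final set has $n\ge d\prod_{t=2}^r\beta_t\ge2$ points. Either it is collinear and has $n$ proper flats, or it has dimension $t\ge2$ and at least $\gamma_tn^t$ proper flats. Lemma 5 applies with $\theta$ depending only on $r$. ∎

#### Growing dimension

Here we replace Beck's theorem by the fractional Sylvester–Gallai theorem of Dvir, Saraf and Wigderson [6, Theorem 1.9]. Call a line *special* for a point set if it contains at least three of its points. The theorem concerns a set of $m$ points in which, for every point $p$, at least $\delta(m-1)$ other points lie on special lines through $p$. It states that such a set has dimension at most $12/\delta$. It applies in real projective space by choosing an affine chart.

The next lemma uses the deletion argument behind the average-case version of that theorem [6, Section 1.3]. Kroeker and Lund [13] prove closely related results on points of high degree.

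**Lemma 6.** *Let $s\ge120$ be an integer and $\delta=12/s$. Let $Y$ be a set of $m\ge1$ points in real projective space, with at most $\delta m$ points in any subspace of dimension at most $s$. Then at least $m/2$ points of $Y$ each lie on at least $(1-5\delta)m$ lines spanned by $Y$.*

*Proof.* Applying the hypothesis to a single point gives $\delta m\ge1$. Define
$$D(Y)=\sum_{\ell\text{ special}}|\ell\cap Y|\,(|\ell\cap Y|-2).$$
Deleting a point $p$ from a line with $b\ge3$ points lowers its term by $2b-3\le2(b-1)$. So $D$ drops by at most twice the number of other points on special lines through $p$.

Repeatedly delete a point for which this number, computed in the current set, is less than $\delta m$. A nonempty remainder would have more than $\delta m$ points and dimension at most $12/\delta=s$. This is excluded, so every point is deleted and $D(Y)\le2\delta m^2$.

Let $\deg(q)$ be the number of spanned lines through $q\in Y$. The numbers $m-1-\deg(q)$ are nonnegative and sum to $D(Y)$. At least half of them are therefore at most $4\delta m$. For these points, $\deg(q)\ge m-1-4\delta m\ge(1-5\delta)m$. ∎

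**Lemma 7.** *Let $j\ge1$ and $s\ge120$ be integers, and put $\delta=12/s$ and $\rho=(1-5\delta)^j$. Suppose that $A$ has $n\ge1$ points, and that each of its flats of dimension at most $j+s$ has at most $\delta\rho n$ points. Then $A$ has at least $(\rho^2n/(16j))^j$ proper flats.*

*Proof.* The hypothesis implies $\dim A>j+s$. For affinely independent $p_1,\dots,p_i\in A$, let $\Phi_i$ be the flat they span. Let $Y_i$ be the image of $A\setminus\Phi_i$ under central projection from $\operatorname{aff}(\Phi_i)$, with $\Phi_0=\emptyset$ and $Y_0=A$. Two points have the same image exactly when they span the same flat with $\Phi_i$.

If $p_{i+1}$ has image $q\in Y_i$, then $\Phi_{i+1}\setminus\Phi_i$ is the fiber over $q$. Moreover, $|Y_{i+1}|$ is the number of lines through $q$ spanned by $Y_i$.

Call the sequence $p_1,\dots,p_i$ *good* if
$$|\Phi_l\setminus\Phi_{l-1}|\le4/\rho\quad\text{and}\quad|Y_l|\ge(1-5\delta)^ln\qquad\text{for all }l\in[i].$$
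Take a good sequence with $0\le i<j$, and put $m=|Y_i|\ge\rho n$. A subspace of dimension at most $s$ pulls back to an affine subspace of dimension at most $i+s$. It therefore contains at most $\delta\rho n\le\delta m$ points of $Y_i$.

By Lemma 6, at least $m/2$ points of $Y_i$ lie on at least $(1-5\delta)m$ spanned lines. At most $\rho n/4\le m/4$ fibers have more than $4/\rho$ points. So the sequence has at least $m/4\ge\rho n/4$ good extensions.

There are thus at least $(\rho n/4)^j$ good sequences of length $j$. Each spans a proper flat with at most $4j/\rho$ points, and such a flat arises from at most $(4j/\rho)^j$ sequences. ∎

*Proof of part (b).* Fix $0<\varepsilon<1/20$. It suffices to prove the bound with $18\varepsilon$ in place of $\varepsilon$. By part (a), we may assume $r\ge120/\varepsilon^2$. Put $\rho_0=e^{-120/\varepsilon}$ and $\eta=\rho_0/r$.

Start with $A=H$, and write $t=\dim A$ and $n=|A|$ for the current set. While $t>\varepsilon r$ and $A$ has a flat of dimension at most $(1-\varepsilon)t$ with more than $\eta n$ points, replace $A$ by that flat. There are at most $g=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$ replacements, so the final set has $n\ge\eta^gd$. If $\kappa$ is small and $d_0$ is large in terms of $\varepsilon$, then $d\ge d_0$ and $r\le d^\kappa$ imply
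$$n\ge d^{1-\varepsilon},\qquad n^\varepsilon\ge16r/\rho_0^2\ge128.\tag{2}$$
In particular, $t\ge1$.

*Case 1: $t\le\varepsilon r$.* Lemmas 1 and 2, together with (2), give
$$f(H)\ge(n/r)^{r-t}\ge n^{(1-\varepsilon)^2r}\ge d^{(1-3\varepsilon)r}.$$

*Case 2: $t>\varepsilon r$.* Then $\varepsilon t>120$. Take
$$s=\lceil\varepsilon t\rceil,\qquad j=\lfloor(1-\varepsilon)t\rfloor-s\ge(1-3\varepsilon)t.$$
In the notation of Lemma 7, $5\delta\le1/2$, so $\rho\ge e^{-10\delta j}\ge\rho_0$ and $\delta\rho\ge\eta$. The stopping rule therefore gives the hypothesis of that lemma. By (2), the number of proper flats of $A$ is at least
$$\Big(\frac{\rho_0^2n}{16r}\Big)^j\ge n^{(1-4\varepsilon)t}.$$
Lemma 5 with $\theta=n^{-4\varepsilon}$ now yields
$$f(H)\ge\Big(\frac{n^{1-16\varepsilon}}{128}\Big)^{r-1}\ge n^{(1-17\varepsilon)(r-1)}\ge d^{(1-18\varepsilon)(r-1)}.\qquad∎$$

### 5.2 Proof of Proposition 2(c)

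We partition the integer points of $\operatorname{Conv}(H)$ into few slices of dimension at most $u$, and apply part (b) to each slice. As in [3], we distinguish bodies of small and large lattice width.

The *lattice width* of a convex body $B\subset\mathbb R^t$ is the minimum of $\max_Ba-\min_Ba$ over nonzero integer functionals $a$. The flatness theorem of Kannan and Lovász [12] gives an absolute constant $c_0\ge1$ such that every convex body in $\mathbb R^t$ with lattice width greater than $c_0t^2$ contains an integer point. Write $G(B)=|B\cap\mathbb Z^t|$.

**Lemma 8.** *Let $u<t\le r$ and $w\ge2c_0r^3$. If a convex body $B\subset\mathbb R^t$ has lattice width greater than $w$, then its integer points are covered by at most $(4c_0r^3/w)^uG(B)$ parallel affine subspaces of dimension $u$.*

*Proof.* Put $\mu=c_0r^2/w\le1/(2r)$. By flatness, every translate of $\mu B$ or $-\mu B$ contains an integer point. Hence the integer translates of each of these two bodies cover $\mathbb R^t$. Choose measurable fundamental domains $D^+\subseteq\mu B$ and $D^-\subseteq-\mu B$ for $\mathbb Z^t$. By convexity,
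$$(B\cap\mathbb Z^t)+D^+\subseteq(1+\mu)B,\qquad(1-\mu)B\subseteq(B\cap\mathbb Z^t)+D^-.$$
Taking volumes gives
$$\tfrac12\operatorname{vol}(B)\le G(B)\le2\operatorname{vol}(B).\tag{3}$$

Since $\mathbb R^t$ is connected, two distinct integer translates of $\mu B$ intersect. So $B$ has a chord $y/\mu$ for some nonzero integer vector $y$. After a unimodular transformation, $y$ is a multiple of $\mathbf e^t$. Let $B'\subset\mathbb R^{t-1}$ be the projection of $B$ along this direction. The chord length is a nonnegative concave function on $B'$ with maximum at least $1/\mu$, so
$$\operatorname{vol}(B)\ge\frac{\operatorname{vol}(B')}{t\mu}.$$
The lattice width of $B'$ also exceeds $w$, so (3) holds for $B'$ as well. Therefore $G(B')\le4r\mu\,G(B)$. Project $u$ times in this way, and take the fibers over the integer points of the last projection. ∎

Let $X=\operatorname{Conv}(H)\cap\mathbb Z^r$, so that $|X|=L$, and put $N=L^{1/(r+u)}$. A *slice* is a nonempty intersection of $X$ with an affine subspace. A slice contains every integer point of its own convex hull. We claim that $X$ can be partitioned into $S$ slices of dimension at most $u$, where
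$$S\le(9c_0r^3/N)^uL.\tag{4}$$

If $N<4c_0r^3$, the partition into single points suffices. Otherwise put $w=N-1\ge N/2\ge2c_0r^3$, and start with the single slice $X$. Suppose that a slice has dimension greater than $u$, and that its convex hull has lattice width at most $w$ in the integer lattice of its affine hull. Split it by the values of a functional that attains the width. This gives at most $w+1=N$ slices of smaller dimension.

The splitting ends with at most $N^r$ slices. Apply Lemma 8 to those whose dimension still exceeds $u$. We obtain
$$S\le N^r+(8c_0r^3/N)^uL,$$
which implies (4) because $N^r=L/N^u$.

By part (b) in dimension $u$, each final slice $Y$ contains at most $(3u)^{5u}|Y|^{(u-1)/(u+1)}$ points of $H$. Summing over the slices, and using concavity and (4), gives
$$|H|\le(3u)^{5u}L\Big(\frac SL\Big)^{2/(u+1)}\le(3u)^{5u}(9c_0)^2\,r^6\,L\,N^{-2u/(u+1)}.$$
This is the required bound, with $C_u=(3u)^{5u}(9c_0)^2$. ∎
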